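\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\what}{\widehat{w}}
\newcommand{\vhat}{\widehat{v}}
\newcommand{\uhat}{\widehat{u}}
\newcommand{\zhat}{\widehat{z}}
\newcommand{\yhat}{\widehat{y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily\huge Don't split: a short proof of early stopping
for convex regularization}
\author{Claude}
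\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the early stopping bounds of Matet, Rosasco, Villa and V\~u for
dual gradient descent and its accelerated version. The original proofs use an
error decomposition for the first method and the theory of inexact proximal
algorithms for the second. We derive both bounds together from one consequence
of strong convexity and the triangle inequality. The reason this suffices is
that the data error is the same at every step, and so cancels from the momentum
term. The proof is self-contained and gives smaller constants.
\end{abstract}

{\bf Keywords:} iterative regularization, early stopping, strong convexity,
duality, acceleration

{\bf Mathematics Subject Classifications (2020)}: 47A52, 49M29, 65J20, 90C25

\section{Introduction}

A linear inverse problem with noisy data can be regularized by running an
optimization method and interrupting it in time. For the minimal norm solution
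this is a classical subject \cite{EHN}. Matet, Rosasco, Villa and V\~u
\cite{MRVV} proved quantitative bounds for an arbitrary strongly convex
regularizer; see also the later article \cite{VMVR}. At noise level $\delta$,
gradient descent on the dual problem reaches accuracy $O(\delta^{1/2})$ after
about $\delta^{-1}$ steps, and its accelerated version does so after about
$\delta^{-1/2}$ steps.

The two results have separate proofs in \cite{MRVV}. The first splits the
error along an auxiliary noiseless trajectory, and combines a stability
estimate with the known rate of gradient descent. The second is deduced from a
theorem on accelerated methods with computational errors \cite{AD}.

Here we give one short proof of both. We observe that, for either algorithm, a
noisy step is a noiseless step followed by a translation. A noiseless step does
not increase the norm of a certain vector, one component of which controls the
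reconstruction error. The translation changes this norm by an amount bounded by
the triangle inequality. No second trajectory, convergence theorem or
Gronwall-type lemma is needed.

Section~\ref{sec:ps} fixes the assumptions and Section~\ref{sec:alg} recalls
the algorithms. Section~\ref{sec:main} contains the theorems, a comparison with
earlier arguments, and an outline of the proof. The full proof is in
Appendix~\ref{sec:supp}.

\section{Problem setting}
\label{sec:ps}

Let $X\colon\HH\to\GG$ be a nonzero bounded linear operator between real
Hilbert spaces, for instance $\HH=\RR^p$ and $\GG=\RR^n$. Let
$R=F+\frac{\alpha}{2}\norm{\cdot}^2$, where $\alpha>0$ and
$F\colon\HH\to\left]-\infty,+\infty\right]$ is proper, convex and lower
semicontinuous. We wish to recover the solution $w^\dag$ of
\begin{equation}
\label{e:primal}
\underset{Xw=y}{\text{minimize}}\; R(w)
\end{equation}
from a vector $\yhat\in\GG$ with $\norm{y-\yhat}\le\delta$. As in \cite{MRVV},
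we assume throughout the source condition
\begin{equation}
\label{e:source}
(\exists\,\bar v\in\GG)\qquad -X^T\bar v\in\partial R(w^\dag).
\end{equation}
The Lagrangian of \eqref{e:primal} is $L(w,v)=R(w)+\scal{v}{Xw-y}$, and the
dual problem is to minimize
\[
D(v)=-\min_{w\in\HH}L(w,v)=R^*(-X^Tv)+\scal{y}{v}.
\]
We let $v^\dag$ be any minimizer of $D$. We will see that $\bar v$ is one.

\medskip
\noindent{\bf Notation} We write $X^T$ for the adjoint of $X$, and set
\[
\rho=\frac{\norm{X}\,\norm{v^\dag}}{\alpha},\qquad
\eps=\frac{\delta}{\norm{X}}.
\]

\section{Dual iterations for a strongly convex penalty}
\label{sec:alg}

Both algorithms pass from dual to primal vectors through the map
\[
P(v)=\prox_{\alpha^{-1}F}\big(-\alpha^{-1}X^Tv\big)
=\argmin_{w\in\HH}\Big\{F(w)+\frac{\alpha}{2}\norm{w+\alpha^{-1}X^Tv}^2\Big\}.
\]
Expanding the square shows that $P(v)$ is the unique minimizer of
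$L(\cdot,v)$. The step size is $\gamma=\alpha\norm{X}^{-2}$.

\begin{center}
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l@{\qquad}l}
\hline
{\bf Dual Gradient Descent (DGD)} &
{\bf Accelerated Dual Gradient Descent (ADGD)}\\
\hline
$\vhat_0=0$, and for $t\in\NN$ &
$\vhat_0=\zhat_{-1}=0$, $\theta_0=1$, and for $t\in\NN$\\
\quad$\what_t=P(\vhat_t)$ &
\quad$\zhat_t=\vhat_t+\gamma(XP(\vhat_t)-\yhat)$\\
\quad$\vhat_{t+1}=\vhat_t+\gamma(X\what_t-\yhat)$ &
\quad$\what_t=P(\zhat_t)$\\
\quad$\uhat_t=\frac{1}{t+1}\sum_{k=0}^t\what_k$ &
\quad$\theta_{t+1}=\big(1+\sqrt{1+4\theta_t^2}\big)/2$\\
&
\quad$\vhat_{t+1}=\zhat_t+\frac{\theta_t-1}{\theta_{t+1}}(\zhat_t-\zhat_{t-1})$\\[0.5ex]
\hline
\end{tabular}
\end{center}

\begin{remark}[Conventions for ADGD]
The listing of ADGD in \cite{MRVV} leaves the initial vector unspecified, while
the constant in its error bound corresponds to $\vhat_0=0$. Our proof applies
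to any start, with $\norm{\vhat_0-v^\dag}$ in place of $\norm{v^\dag}$. That
listing also prints the line defining $\what_t$ above the one defining
$\zhat_t$. If this is read as a delay of one step, the output at time $t$ is
our $\what_{t-1}$. The bound \eqref{e:adgd} below holds under this reading too,
by \eqref{e:adgd0} at time $t-1$.
\end{remark}

\section{Early stopping bounds for the two iterations}
\label{sec:main}

The next two statements contain Theorems~4.1 and~4.2 of \cite{MRVV}. In each of
them, the first display is the sharper estimate given by our proof, and the
other two are the original conclusions.

\begin{theorem}[Dual gradient descent]
\label{thm:dgd}
In the setting of Section~\ref{sec:ps}, the averages computed by DGD satisfy
\begin{equation}
\label{e:dgd0}
(\forall t\in\NN)\qquad
\norm{\uhat_t-w^\dag}\le\frac{\rho+t\eps}{\sqrt{t+1}}.
\end{equation}
Hence, with $a=2\norm{X}^{-1}$ and $b=\norm{X}\norm{v^\dag}/\alpha$,
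\begin{equation}
\label{e:dgd}
(\forall t\ge1)\qquad
\norm{\uhat_t-w^\dag}\le at^{1/2}\delta+bt^{-1/2}.
\end{equation}
If $\delta\in\left]0,1\right]$, $c>0$ and $t_\delta=\lceil c\delta^{-1}\rceil$,
then
\begin{equation}
\label{e:dgdstop}
\norm{\uhat_{t_\delta}-w^\dag}\le\big[a(c^{1/2}+1)+bc^{-1/2}\big]\delta^{1/2}.
\end{equation}
\end{theorem}

\begin{theorem}[Accelerated dual gradient descent]
\label{thm:adgd}
In the setting of Section~\ref{sec:ps}, the iterates of ADGD satisfy
\begin{equation}
\label{e:adgd0}
(\forall t\in\NN)\qquad
\norm{\what_t-w^\dag}\le\frac{\rho}{\theta_t}+\theta_t\eps
\le\frac{2\rho}{t+2}+(t+1)\eps.
\end{equation}
Hence, with $a=4\norm{X}^{-1}$ and $b=2\norm{X}\norm{v^\dag}/\alpha$,
\begin{equation}
\label{e:adgd}
(\forall t\ge1)\qquad
\norm{\what_t-w^\dag}\le at\delta+bt^{-1}.
\end{equation}
If $\delta\in\left]0,1\right]$, $c>0$ and
$t_\delta=\lceil c\delta^{-1/2}\rceil$, then
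\begin{equation}
\label{e:adgdstop}
\norm{\what_{t_\delta}-w^\dag}\le\big[a(c+1)+bc^{-1}\big]\delta^{1/2}.
\end{equation}
\end{theorem}

\paragraph{Discussion and comparison with related work}
The hypotheses are those of \cite{MRVV}. By \eqref{e:dgd0} and \eqref{e:adgd0},
the constant $a$ can be halved in both theorems.

\begin{remark}[The last iterate]
\label{r:last}
For DGD, the bounds \eqref{e:dgd} and \eqref{e:dgdstop} also hold for the
iterates $\what_t$ themselves. In \cite[Remark~4.3]{MRVV} a bound without
averaging is given only at some unspecified time of order $\delta^{-1}$. The
short deduction is at the end of the appendix.
\end{remark}

The proof for DGD in \cite{MRVV} quotes the rate of gradient descent for the
noiseless trajectory. It then bounds the distance between the noisy and
noiseless dual trajectories, and inserts this bound in a second summation to
control the primal ones. All three steps are replaced here by a single
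induction. This also settles a small point: averaging the noiseless bounds
$\rho k^{-1/2}$, as done there, gives about $2\rho t^{-1/2}$, whereas
\eqref{e:dgd0} yields the stated value of $b$.

For ADGD, \cite{MRVV} relies on \cite[Proposition~3.3]{AD}, a result in the
line of Schmidt, Le Roux and Bach \cite{SLB}. In that approach the energy
inequality contains the inner product of the error with an unknown iterate. One
first bounds all iterates by solving a recursive inequality of the form
$d_t^2\le C+\sum_{k\le t}\lambda_kd_k$, and then returns to the energy
inequality. In our argument this inner product never enters the energy
inequality. We use the special structure of the problem, a smooth dual
objective and a fixed error, while \cite{AD,SLB} also allow varying errors and
inexact proximal steps.

Later work avoids the noiseless trajectory in other ways. Molinari, Massias,
Rosasco and Villa \cite{MMRV} compare the noisy iterates of a primal-dual method
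directly with an exact saddle point, as we do for DGD and ADGD. Jin \cite{Jin}
obtains rates for the dual gradient method in Banach spaces under variational
source conditions, and also treats an acceleration. His analysis of the basic
method (see also \cite[Section~3]{JW}) covers the last iterate. It starts from
an inequality for the noisy dual objective, derives bounds on the residual and
on the dual iterate, and combines them through the source condition.

The noiseless ingredients of our proof are known. Lemma~\ref{l:key} is a
weakened form of a standard inequality for smooth convex functions
\cite[Theorem~2.1.5]{Nes04}, and its consequence \eqref{e:onestep} appears in
the proof of \cite[Lemma~3.5]{JW}. The vector $x_t$ used below comes from the
classical analysis of acceleration \cite{Nes83,BT}; see \cite{Liu} for a concise
account. For $\delta=0$, the accelerated case of Proposition~\ref{p:main} is
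the bound of Kim and Fessler \cite[Theorem~1]{KF} at the extrapolated points.
They obtain it from a semidefinite certificate with the weights that we use,
and a related potential function appears in \cite{TD}. Finally, \cite{MRVV}
already applies the triangle inequality to the distance between two dual
trajectories of DGD. What we add is the use of the form \eqref{e:rec} of the
recursion, which allows the triangle inequality to be applied to the whole
energy, with or without acceleration.

\paragraph{Sketch of the proof}
Rescale so that $\alpha=\norm{X}=1$. Let $T$ be the dual gradient step for the
exact data, and let $\eta=y-\yhat$. In ADGD we have $\zhat_t=T\vhat_t+\eta$, so
$\eta$ cancels from $\zhat_t-\zhat_{t-1}$. DGD is the same recursion with all
$\theta_t$ equal to $1$. We introduce a number $S_t\ge0$ that controls the
error, and vectors $x_t$, $x_t'$ such that
\[
S_t+\norm{x_t'}^2\le S_{t-1}+\norm{x_t}^2,\qquad
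x_{t+1}=x_t'+\theta_{t+1}\eta .
\]
The inequality follows from strong convexity and does not involve the noise.
The identity restates the recursion. Thus the norm of the pair
$(\sqrt{S_{t-1}},x_t)$, initially $\rho$, grows by at most $\theta_{t+1}\eps$
from time $t$ to time $t+1$.

\appendix
\section{Supplementary Material}
\label{sec:supp}

\subsection{Derivation of a common recursion}

Divide $R$ by $\alpha$, divide $X$, $y$ and $\yhat$ by $\norm{X}$, and multiply
all dual vectors by $\norm{X}/\alpha$. This divides $L$ by $\alpha$, leaves
$w^\dag$ and the primal iterates unchanged, and turns the step size into $1$.
To prove the bounds stated in terms of $\rho$ and $\eps$, we may therefore
assume
\[
\alpha=\norm{X}=\gamma=1,\qquad \norm{v^\dag}=\rho,\qquad
\norm{\eta}\le\eps,\quad\text{where }\eta=y-\yhat .
\]
Put $g(v)=XP(v)-y$ and $Tv=v+g(v)$. In ADGD, $\zhat_t=T\vhat_t+\eta$, and so
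\begin{equation}
\label{e:rec}
(\forall t\in\NN)\qquad
\vhat_{t+1}=T\vhat_t+\frac{\theta_t-1}{\theta_{t+1}}
\big(T\vhat_t-T\vhat_{t-1}\big)+\eta .
\end{equation}
Here $\vhat_{-1}$ is arbitrary, since $\theta_0=1$. For DGD we set $\theta_t=1$
for all $t$, and \eqref{e:rec} holds again.

\subsection{Proofs and auxiliary results}

The function $L(\cdot,v)$ is $1$-strongly convex and is minimized at $P(v)$.
Therefore
\begin{equation}
\label{e:sc}
(\forall w\in\HH)(\forall v\in\GG)\qquad
\norm{w-P(v)}^2\le2\big(L(w,v)-L(P(v),v)\big).
\end{equation}
Define $G(v)=2\big(R(w^\dag)-L(P(v),v)\big)=2\big(R(w^\dag)+D(v)\big)$. Since
$L(w^\dag,v)=R(w^\dag)$, \eqref{e:sc} gives
\begin{equation}
\label{e:gap}
\norm{P(v)-w^\dag}^2\le G(v).
\end{equation}
Condition \eqref{e:source} says that $P(\bar v)=w^\dag$, so $G(\bar v)=0$. Thus
$\min G=0$, and the minimizers of $D$ are the zeros of $G$. By \eqref{e:gap},
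$P(v^\dag)=w^\dag$, and we record that
\begin{equation}
\label{e:fix}
G(v^\dag)=0,\qquad Tv^\dag=v^\dag .
\end{equation}

\begin{lemma}
\label{l:key}
For all $v,s\in\GG$,
\begin{equation}
\label{e:key}
G(v)+2\scal{g(v)}{v-Ts}+\norm{g(v)}^2\le G(s).
\end{equation}
In particular,
\begin{equation}
\label{e:onestep}
G(Ts+\eta)\le G(s)+\eps^2 .
\end{equation}
\end{lemma}

\begin{proof}
We have $L(P(v),s)=L(P(v),v)+\scal{g(v)}{s-v}$. By \eqref{e:sc} and
$\norm{X}=1$,
\begin{align*}
G(s)-G(v)+2\scal{g(v)}{s-v}
&=2\big(L(P(v),s)-L(P(s),s)\big)\ge\norm{P(v)-P(s)}^2\\
&\ge\norm{g(v)-g(s)}^2\ge\norm{g(v)}^2-2\scal{g(v)}{g(s)},
\end{align*}
which is \eqref{e:key}. For \eqref{e:onestep}, take $v=Ts+\eta$ and use
$2\scal{g(v)}{\eta}+\norm{g(v)}^2\ge-\norm{\eta}^2$.
\end{proof}

\begin{proposition}
\label{p:main}
For $t\in\NN$, let $S_t=\sum_{k=0}^tG(\vhat_k)$ in the case of DGD, and
$S_t=\theta_t^2G(\vhat_t)$ in the case of ADGD. Then
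\[
\sqrt{S_t}\le\rho+\eps\sum_{k=1}^t\theta_k .
\]
\end{proposition}

\begin{proof}
Set $S_{-1}=0$. For ADGD we have $\theta_t\ge1$, and
$\theta_t(\theta_t-1)=\theta_{t-1}^2$ when $t\ge1$. So in both cases, for every
$t\in\NN$,
\[
S_t-S_{t-1}=\theta_t^2G(\vhat_t)-\theta_t(\theta_t-1)G(\vhat_{t-1}).
\]
Write $g_t=g(\vhat_t)$ and
$x_t=\vhat_t-v^\dag+(\theta_t-1)(\vhat_t-T\vhat_{t-1})$. Take $v=\vhat_t$ in
\eqref{e:key}, and add the inequalities for $s=v^\dag$ and $s=\vhat_{t-1}$ with
weights $\theta_t$ and $\theta_t(\theta_t-1)$. By \eqref{e:fix}, the result is
$S_t-S_{t-1}+2\theta_t\scal{g_t}{x_t}+\theta_t^2\norm{g_t}^2\le0$, that is,
\begin{equation}
\label{e:energy}
S_t+\norm{x_t+\theta_tg_t}^2\le S_{t-1}+\norm{x_t}^2 .
\end{equation}
On the other hand, by \eqref{e:rec} and $T\vhat_t=\vhat_t+g_t$,
\begin{align*}
x_{t+1}&=T\vhat_t-v^\dag+\theta_{t+1}(\vhat_{t+1}-T\vhat_t)\\
&=T\vhat_t-v^\dag+(\theta_t-1)(T\vhat_t-T\vhat_{t-1})+\theta_{t+1}\eta
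=x_t+\theta_tg_t+\theta_{t+1}\eta .
\end{align*}
Let $N_t=(S_{t-1}+\norm{x_t}^2)^{1/2}$, the norm of $(\sqrt{S_{t-1}},x_t)$ in
$\RR\times\GG$. The triangle inequality and \eqref{e:energy} give
\[
N_{t+1}\le\big(S_t+\norm{x_t+\theta_tg_t}^2\big)^{1/2}+\theta_{t+1}\eps
\le N_t+\theta_{t+1}\eps .
\]
The claim follows, because $N_0=\norm{\vhat_0-v^\dag}=\rho$ and
$\sqrt{S_t}\le N_t$ by \eqref{e:energy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dgd}]
By convexity of $\norm{\cdot}^2$, \eqref{e:gap} and Proposition~\ref{p:main},
\[
\norm{\uhat_t-w^\dag}^2\le\frac{S_t}{t+1}\le\frac{(\rho+t\eps)^2}{t+1}.
\]
This is \eqref{e:dgd0}. In the original variables $b=\rho$ and $a\delta=2\eps$,
so \eqref{e:dgd} follows. For \eqref{e:dgdstop}, use
$c\delta^{-1}\le t_\delta\le(c+1)\delta^{-1}$ and $(c+1)^{1/2}\le c^{1/2}+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adgd}]
Let $B=\rho/\theta_t+\theta_t\eps$. Summing
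$\theta_k=\theta_k^2-\theta_{k-1}^2$ gives $\sum_{k=1}^t\theta_k=\theta_t^2-1$,
so Proposition~\ref{p:main} reads $\sqrt{G(\vhat_t)}\le B-\eps/\theta_t$. Since
$\what_t=P(T\vhat_t+\eta)$, \eqref{e:gap} and \eqref{e:onestep} yield
\[
\norm{\what_t-w^\dag}^2\le G(\vhat_t)+\eps^2
\le B^2-\frac{2B\eps}{\theta_t}+\frac{\eps^2}{\theta_t^2}+\eps^2\le B^2,
\]
where the last step uses $B\ge\theta_t\eps$ and $\theta_t\ge1$. From
$2\theta_k\le\sqrt{1+4\theta_k^2}\le2\theta_k+1$ we get
$1/2\le\theta_{k+1}-\theta_k\le1$, hence $(t+2)/2\le\theta_t\le t+1$. This
proves \eqref{e:adgd0}. In the original variables $b=2\rho$ and
$a\delta=4\eps$, so \eqref{e:adgd} follows. For \eqref{e:adgdstop}, use
$c\delta^{-1/2}\le t_\delta\le(c+1)\delta^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{r:last}]
For DGD, \eqref{e:onestep} gives $G(\vhat_t)\le G(\vhat_k)+(t-k)\eps^2$ for
$0\le k\le t$. Averaging over $k$, we get $G(\vhat_t)\le S_t/(t+1)+t\eps^2/2$.
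By \eqref{e:gap} and Proposition~\ref{p:main}, for $t\ge1$,
\[
\norm{\what_t-w^\dag}\le\frac{\rho+t\eps}{\sqrt{t+1}}+\eps\sqrt{t/2}
\le\rho t^{-1/2}+2\eps t^{1/2}.
\]
This is the right-hand side of \eqref{e:dgd}, and the bound at time $t_\delta$
follows as before.
\end{proof}

\end{document}
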